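# The Computational Power of Foundation Models for Quantum Dynamics: Static Spin Chains and One Clean Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical model trained on measurement data can predict local quantum dynamics from random product states, to any fixed average error, at polynomial cost. Could a classical computer that knows the Hamiltonian do as well without data? We prove that it can if and only if one-clean-qubit computation (DQC1) is classically tractable. Hardness holds for engineered, non-translation-invariant qubit chains with static finite-range interactions, one tunable parameter, and a single-spin observable. It holds at every fixed root-mean-square error below $1/\sqrt3$, the error guaranteed by a constant predictor, and below $1/\sqrt6$ when the parameter and time are uniformly distributed. The underlying result is that deciding whether an infinite-temperature autocorrelation of such a chain is near $+1$ or near $-1$ is DQC1-complete. We also prove that polynomial-size models with extensively many parameters exist for all parameter distributions exactly when DQC1 has polynomial-size classical circuits. If the random initial spins have any fixed small polarization, building the model becomes as hard as universal quantum computation.

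## I. Introduction

Learning from a quantum simulator is worthwhile when the data reveal something that classical computation cannot. Duan, Mo, and Luo [1], building on Huang, Chen, and Preskill [2], showed that one classical model can predict observables jointly across random initial states, a fixed number of Hamiltonian parameters, and evolution times. At fixed accuracy its cost is polynomial in the time horizon. Their motivation is the regime where classical simulation fails, but their theorem leaves open whether the model ever reaches that regime.

There are reasons for doubt. The model retains only low-weight Pauli strings, and the same truncation simulates many random circuits without data [3]. The target error is a constant. Moreover, random product states average to the infinite-temperature state. The usual encodings of computation in a static local Hamiltonian need an initialized clock, which such a state contains with exponentially small probability.

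An advantage from data is known for ground states, conditionally on complexity assumptions [4]. Related work separates quantum from classical learners of time evolution [5] and studies classical surrogates of parametrized circuits [6]. The closest hardness results concern the class DQC1 [7,8]. Infinite-temperature correlation functions are DQC1-complete for circuits [9] and for driven impurity models [10]. Trowbridge [11] proved completeness for static impurity models at inverse-polynomial error, using a binary clock whose terms act on logarithmically many modes. Logarithmic locality also appears in the results on spectral sums in Ref. [12].

In this work, we prove hardness for static, finite-range, one-dimensional Hamiltonians at constant error, and we determine the computational power needed to build the model of Ref. [1]. Our chain needs no initialized region. Equilibrium current fluctuations carry a stream of random qubits through a fixed processor, and rare patterns in the stream mark where a computation starts. A single probe spin keeps or loses its coherence according to the answer.

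Several ingredients are borrowed. Many-particle clocks equivalent to an XX chain appear in Ref. [13], and our hopping amplitudes are those of perfect state transfer [14]. We also use Barrington-type programs [15], markers as in symbolic dynamics [16], weak collisions as in density-matrix exponentiation [17], and algorithmic cooling [18].

## II. Predicting a Family of Quantum Dynamics without Data

Consider $n$ qubits with a static Hamiltonian

$$H(z)=H_0+\sum_{j=1}^{m_0}z_jV_j,\qquad z\in[-1,1]^{m_0},$$

of fixed interaction range and bounded strength per site. Unless stated otherwise, $m_0$ is fixed. The observable $O$ satisfies $\|O\|\le1$ and is a sum of few-body terms, boundedly many per qubit. The prediction target is

$$F(z,t,\rho)=\operatorname{tr}[\rho\,O(z,t)],\qquad O(z,t)=e^{iH(z)t}Oe^{-iH(z)t}.$$

Given a distribution $\nu$ on $[-1,1]^{m_0}\times[0,T]$ and a state distribution $\mathcal D$, the *error* of a model $\widehat F$ is $(\mathbb E_{\nu,\mathcal D}|\widehat F-F|^2)^{1/2}$.

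Under $\mathcal D_0$, each qubit is independently one of the six Pauli eigenstates, chosen uniformly. A distribution is *locally flat* if it is invariant under independent single-qubit Clifford gates. Write $\langle A\rangle_\infty$ for the normalized trace and $\|A\|_2=\langle A^\dagger A\rangle_\infty^{1/2}$. For a Pauli expansion $A=\sum_Pa_PP$,

$$\mathbb E_{\mathcal D_0}|\operatorname{tr}\rho A|^2=\sum_P3^{-|P|}|a_P|^2\le\|A\|_2^2. \tag{1}$$

For any locally flat distribution, the corresponding average is at most $\sum_P(2/3)^{|P|}|a_P|^2$ [2].

Theorem 1 of Ref. [1] states that, in $d$ dimensions, ridge regression on $\widetilde O((1+T)^{dk+(d+1)m_0+1}\varepsilon^{-2})$ snapshots achieves error $(2/3)^{(k+1)/2}+\varepsilon$ on every locally flat distribution, with high probability. We study the same task with the data replaced by full knowledge of the Hamiltonian.

> **Build$(\varepsilon,\mathcal D)$.** Given $H(z)$, $O$, the horizon $T$ in unary, and a sampler for $\nu$, output a classical circuit $\widehat F$ with error at most $\varepsilon$.

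The circuit reads $z$, $t$, and the low-weight Pauli expectation values of $\rho$. These values specify a product state completely.

All complexity classes below consist of promise problems. A *trace instance* is a circuit $U$ and a gap $\mu_0$, with $1/\mu_0$ in unary, such that $\mu=\operatorname{Re}\langle U\rangle_\infty$ satisfies $|\mu|\ge\mu_0$. Its answer is $\xi=1$ if $\mu>0$ and $\xi=0$ otherwise. DQC1 consists of the problems reducible to this one in deterministic polynomial time. Replacing $U$ by $U\oplus e^{i\phi}\mathbb 1$ shifts the threshold. A DQC1 oracle therefore estimates normalized traces to inverse-polynomial precision, which is the standard complete task for one clean qubit [7,8].

Gates and couplings are computed to polynomially many bits. We omit the exponentially small rounding errors.

**Theorem 1 (A static chain computes at infinite temperature).** *Given a trace instance, $0<\varepsilon<1$, and $\Omega\ge1$, one can construct a Hamiltonian $H_0$ on a chain of $n$ qubits with a distinguished qubit $\star$, in time polynomial in the instance size, $1/\varepsilon$, and $\Omega$. Each term has norm at most $1$ and acts on at most nine among 22 consecutive qubits. For every $T\ge n$, the family*

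$$H(z)=H_0+z\frac{\Omega}{2T}X_\star$$

*satisfies, for all $|z|\le1$ and $0\le t\le T$,*

$$\bigl\|Z_\star(z,t)-\cos(\xi\varphi)Z_\star-\sin(\xi\varphi)Y_\star\bigr\|_2\le\varepsilon,\qquad \varphi=\Omega zt/T. \tag{2}$$

*In particular, for static chains of this range and times given in unary, deciding whether $\langle Z_\star(t)Z_\star\rangle_\infty$ is at least $1-\varepsilon$ or at most $-1+\varepsilon$ is DQC1-complete.*

The probe thus performs free Rabi oscillations on a yes instance and is frozen on a no instance. This determines the cost of dispensing with data.

**Theorem 2 (Building a model without data).** *Fix $\varepsilon>0$.*

*(a) A polynomial-time classical algorithm with a DQC1 oracle solves Build$(\varepsilon,\mathcal D)$, with one model valid for every $\nu$ and every locally flat $\mathcal D$.*

*(b) If $\varepsilon<1/\sqrt3$, then Build$(\varepsilon,\mathcal D_0)$ is DQC1-hard under randomized reductions, even for the one-parameter chains of Theorem 1 with $O=Z_\star$. If $\varepsilon<1/\sqrt6$, this holds with $\nu$ uniform.*

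By Eq. (1), the constant predictor $\langle O\rangle_\infty$ has error at most $1/\sqrt3$ on $\mathcal D_0$. The first threshold in (b) is therefore optimal. Below it, a classical polynomial-time algorithm exists if and only if $\mathsf{DQC1}\subseteq\mathsf{BPP}$. With measurement data, Ref. [1] solves the same instances in polynomial time without knowing the Hamiltonian.

The next result shows what it would take to remove the restriction to few parameters, with any classical architecture.

**Corollary 3 (Extensively many parameters).** *Fix $0<\varepsilon<1/\sqrt3$. The following are equivalent.*

*(i) For static finite-range chains with $m_0=O(n)$ parameters, every $O$ and $\nu$ admit a classical circuit of size $\operatorname{poly}(n,T)$ with error at most $\varepsilon$ on $\mathcal D_0$.*

*(ii) $\mathsf{DQC1}\subseteq\mathsf{P/poly}$.*

Finally, we relax local flatness. Under $\mathcal D_\eta$, each qubit is independently $|0\rangle$ with probability $\eta$ and is otherwise drawn as in $\mathcal D_0$. Its mean state is $\sigma=(\mathbb 1+\eta Z)/2$.

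**Theorem 4 (Polarized initial states).** *Fix $0<\eta\le1/2$ and $0<\varepsilon\le1/5$. A quantum computer solves Build$(\varepsilon,\mathcal D_\eta)$ in polynomial time. The problem is BQP-hard under randomized reductions, even for static finite-range chains with no tunable parameter, a single-spin observable, and uniformly random times.*

## III. Physical Origin of Hardness

At infinite temperature there are no clean ancillas to amplify a signal, no marked position at which to start a computation, and no initialized clock. We replace these three resources in turn.

### A. Weak collisions amplify a small trace

Fujii et al. [19] reduced the two-sided error of computations with few clean qubits, starting from a constant gap. We need to start from an inverse-polynomial gap.

**Lemma 5.** *From a trace instance and $\delta>0$, one can construct, in time polynomial in its size and $1/\delta$, a circuit $E$ with real trace and $|\langle E\rangle_\infty-\operatorname{sgn}\mu|\le\delta$.*

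*Proof.* Replace $U$ by $U\oplus U^\dagger$, so that $\langle U\rangle_\infty=\mu$. On one further qubit and the register of $U$, define

$$B=|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger .$$

This is $X$ conjugated by controlled-$U$. Hence $B^2=\mathbb 1$, and $e^{i\phi B}$ has a polynomial-size circuit.

Let $B_1,\dots,B_K$ share the qubit and use separate registers. For $|\phi|\le1$, the normalized partial trace of $\prod_je^{i\phi B_j/K}$ over those registers is

$$\bigl(\cos(\phi/K)+i\mu\sin(\phi/K)X\bigr)^K=e^{i\phi\mu X}+O(1/K).$$

For unitaries, $\|W-W'\|_2^2=2-2\operatorname{Re}\langle W^\dagger W'\rangle_\infty$. Therefore

$$\Bigl\|\prod_{j=1}^Ke^{i\phi B_j/K}-e^{i\phi\mu X}\Bigr\|_2=O(K^{-1/2}). \tag{3}$$

Now consider the one-qubit path $(1-s)Z+s\mu X$ for $0\le s\le1$. It has bounded derivatives and gap at least $\mu_0$. By the adiabatic theorem [20], following it for time $t_{\rm ad}$ transports each eigenprojector with error $O(\mu_0^{-3}/t_{\rm ad})$. Its propagator $R$ thus satisfies $RZR^\dagger=\operatorname{sgn}(\mu)X$ up to that error.

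Trotterize $R$ into polynomially many rotations $e^{i\phi Z}$ and $e^{i\phi\mu X}$, with $|\phi|\le1$ and $\phi$ independent of $\mu$. Implement the latter by Eq. (3). Errors in $\|\cdot\|_2$ add under products of unitaries, so polynomial resources give a circuit $\widetilde R$ with

$$\|\widetilde RZ\widetilde R^\dagger-\operatorname{sgn}(\mu)X\|_2\le\delta .$$

Take $E=X\widetilde RZ\widetilde R^\dagger$. Its trace is real because it is a product of two Hermitian operators. ∎

### B. Rare patterns organize a random stream

Call a traceless Hermitian unitary a *reflection*. The following ancilla-free form of Barrington's theorem is known [15].

**Lemma 6.** *Let $f$ be a formula with binary AND depth $h$ and arbitrary negations, and let $R$ be a reflection on one or two target qubits. There is a sequence of $O(4^h)$ gates on the target, each controlled by at most one input bit, whose product is $R^f$ up to an input-dependent phase.*

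*Proof.* Reflections of equal dimension are conjugate, so it suffices to implement any one-qubit reflection. A variable needs one controlled gate, and $X^{\neg f}=XX^f$. With $\mathsf H$ the Hadamard gate, $\mathsf H^gZ^f\mathsf H^gZ^f=(-iY)^{f\wedge g}$. Induct on the depth. ∎

A *stream* is a row of registers labeled by $a\in\mathbb Z$. Each register has a marker qubit $\mathsf m_a$, a bus qubit $\mathsf b_a$, and a work qubit $\mathsf w_a$. These form three tracks. Write $X_a$ for the Pauli $X$ on $\mathsf b_a$. Marker values $m_a\in\{0,1\}$ refer to the $X$ basis, so they are uniform in the state $\sigma$ for every $\eta$.

We allow two kinds of step on local operators:

- A *gate step* acts as $A\mapsto GAG^\dagger$, where $G$ applies the same three-qubit gate to every register.
- A *delay step* shifts one track by $a\mapsto a+1$.

Let $E$ be a circuit on $w=2^\ell$ qubits, padded if necessary so that $\ell\ge1$. Define

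$$p_a=\bigwedge_{i=0}^{\ell-1}m_{a+iw},\qquad \chi_a=p_a\wedge\bigwedge_{i=1}^{w-1}\neg p_{a+i}.$$

The formula $\chi_a$ has depth $O(\ell)$ and depends only on $m_a,\dots,m_{a+\ell w-1}$. Positions with $\chi_a=1$ are at least $w$ apart. For uniform markers, $p_a,\dots,p_{a+w-1}$ are independent, so

$$\lambda:=\mathbb E\chi_a=\frac1w\Bigl(1-\frac1w\Bigr)^{w-1}\in\Bigl[\frac1{ew},\frac1w\Bigr]. \tag{4}$$

Let $\Gamma_a$ apply $E$ to $\mathsf w_a,\dots,\mathsf w_{a+w-1}$, conditioned on $\chi_a=1$ and on $\mathsf b_a$ being $|1\rangle$.

**Lemma 7.** *One can construct in polynomial time a sequence of $M\ge\ell w$ steps whose composition $\Phi$ satisfies, for some $0\le D\le M$ and all $a$,*

$$\Phi(X_{a-D})=\Gamma_aX_a\Gamma_a^\dagger,\qquad \Phi^{-1}(X_{a+D})=\Gamma_a^\dagger X_a\Gamma_a. \tag{5}$$

*Proof.* A *layer* applies one gate to $(\mathsf m_{a+i},\mathsf b_a,\mathsf w_{a+j})$ for every $a$, with fixed $i,j\ge0$. Put $s=\max(i,j)$. Delay the three tracks by $s-i$, $s$, and $s-j$, apply a gate step, and then delay them by $i$, $0$, and $j$. This implements the layer followed by a common shift by $s$. Common shifts commute with all layers.

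Write controlled-$E$ as two-qubit gates, each acting on the bus qubit and one work qubit, using swaps as needed. Up to a phase, each gate is a product of boundedly many Pauli rotations. Each rotation is a product of two reflections, since $e^{i\phi P}=P'(P'e^{i\phi P})$ for a Pauli $P'$ anticommuting with $P$.

For each reflection $R$ on $(\mathsf b_a,\mathsf w_{a+j})$ in this decomposition, run the program for $R^{\chi_a}$ from Lemma 6 simultaneously for all $a$. The target pairs are disjoint, and each program gate is a layer.

The markers serve only as controls, so we may fix their values. The phases then cancel under conjugation. Marked blocks are disjoint and each undergoes controlled-$E$, while all other qubits are unchanged. On operators diagonal in the markers, $\Phi$ is therefore conjugation by $\prod_a\Gamma_a$, composed with a common shift by some $D\le M$. This gives Eq. (5). Identity steps ensure $M\ge\ell w$. ∎

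### C. Current fluctuations supply a clock

On an even number $L$ of occupation qubits, let

$$H_{\rm XX}=\sum_{j=1}^{L-1}J_j\bigl(|01\rangle\langle10|_{j,j+1}+\text{h.c.}\bigr),\qquad J_j=\frac{\sqrt{j(L-j)}}L,$$

and write $u(t)=e^{-iH_{\rm XX}t}$. Draw a configuration $c\in\{0,1\}^L$ with independent occupations of mean $r\in[1/4,1/2]$. Then draw $c'$ with probability $|u_{c'c}(t)|^2$. Let $N(c)$ count the particles in the right half, and define the transferred charge $Q_t=N(c')-N(c)$.

**Lemma 8.** *For all $t$,*

$$\mathbb E|Q_t|\le\sqrt L,\qquad \max_q\Pr[Q_t=q]\le\frac{2}{\sqrt L\,|\sin(t/L)|}.$$

*Proof.* The law of $c$ depends only on the conserved particle number, so $c'$ has the same law. The first bound follows from $\operatorname{Var}N\le L/8$.

Under the Jordan–Wigner transformation, the one-particle Hamiltonian is $2S_x/L$ for a spin $(L-1)/2$. Site $j$ corresponds to $S_z=j-(L+1)/2$. Let $\Pi$ project onto $S_z>0$, and let $\Pi_t$ and $S_z(t)$ denote Heisenberg evolutions. These are rotations by $2t/L$ about the $x$ axis.

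We have $\operatorname{tr}\Pi S_z=L^2/8$, $\operatorname{tr}\Pi S_y=0$, and $\operatorname{tr}S_z^2\le L^3/12$. With $\|\cdot\|_F$ the unnormalized Frobenius norm, it follows that

$$\operatorname{tr}[(\Pi_t-\Pi)(S_z(t)-S_z)]=\tfrac12L^2\sin^2(t/L),\qquad \|S_z(t)-S_z\|_F^2\le\tfrac13L^3\sin^2(t/L).$$

Cauchy–Schwarz gives $\|\Pi_t-\Pi\|_F^2\ge\frac34L\sin^2(t/L)$.

The Fock-space operator induced by a one-particle matrix $A$ has trace $\det(\mathbb 1+A)$. This yields the standard counting formula [21]

$$\mathbb Ee^{isQ_t}=\det(1-r+rv),\qquad v=e^{is\Pi_t}e^{-is\Pi}.$$

For $|x|=1$ we have $|1-r+rx|^2=1-r(1-r)|1-x|^2$. Also, $r(1-r)\ge3/16$ and $\|\mathbb 1-v\|_F=2|\sin(s/2)|\,\|\Pi_t-\Pi\|_F$. Multiplying over the eigenvalues of $v$ gives

$$|\mathbb Ee^{isQ_t}|\le\exp\bigl[-\tfrac9{32}L\sin^2(t/L)\sin^2(s/2)\bigr].$$

Fourier inversion on $[-\pi,\pi]$, with $|\sin(s/2)|\ge|s|/\pi$, proves the second bound. ∎

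## IV. Building a Hard Spin Chain

### A. Model construction

Fix $0\le\eta\le1/2$ and a circuit $E$ for which $\kappa=\operatorname{tr}(\sigma^{\otimes w}E)$ is real. Compile $E$ into $M$ steps by Lemma 7. For an integer $1/\delta\ge2$, set

$$\theta=\delta/M,\qquad \sqrt L=4wM^2/\delta^3. \tag{6}$$

Each of $L$ sites holds an occupation qubit, a three-qubit register, and a memory qubit. With the probe, there are $n=5L+1$ qubits. Define

$$H_0=\sum_{j=1}^{L-1}J_j\bigl(|01\rangle\langle10|_{j,j+1}\otimes\mathrm{SWAP}_{j,j+1}\,g_j+\text{h.c.}\bigr), \tag{7}$$

where $\mathrm{SWAP}_{j,j+1}$ exchanges the two registers. The unitary $g_j$ acts on the register of site $j$ as follows.

- At the *entrance* $j=L/2-M-1$, it applies $e^{i\theta X}$ to the bus qubit if the probe is $|1\rangle$.
- The next $M$ bonds implement the steps of Lemma 7 in order. For a gate step, $g_j$ is that gate. For a delay step, $g_j$ swaps the qubit on the chosen track with memory qubit $j$.
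- At the *exit* $j=L/2$, it applies $e^{-i\theta X}$ to the bus qubit if the probe is $|1\rangle$.
- On all other bonds, $g_j=\mathbb 1$.

Thus $[H_0,Z_\star]=0$, and each term acts on at most nine qubits.

To make the probe local, fold the chain by placing sites $j$ and $L-M-j$ in one cell whenever both exist. Each remaining site forms its own cell. The entrance and exit now join the same two cells, and we put the probe in one of them. Every cell has at most 11 qubits, and every term acts within two adjacent cells.

### B. Coherence of the probe

Let $C(t)$ be the expectation of $X_\star$ at time $t$ under $H_0$, starting from $|+\rangle\langle+|_\star\otimes\sigma^{\otimes(n-1)}$.

**Proposition 9.** *With absolute implied constants, the following hold for all $t$.*

*(i) If $\kappa\ge1-\delta^2$, then $C(t)\ge1-O(\delta)$.*

*(ii) If $\kappa\le0$, then $|C(t)|=O(\delta/|\sin(t/L)|)$. Consequently $T^{-1}\int_0^T|C(t)|\,dt=O(\delta\log(1/\delta))$ for every $T\ge n$.*

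*Proof.* **Step 1: separating the clock.** In a configuration $c$, label the registers on occupied sites $1,2,\dots$ from right to left. Label those on empty sites separately in the same way. Hopping preserves both orders, so the swaps in Eq. (7) act as the identity in these labels. The initial product state of the registers is unaffected by the relabeling.

Fix the probe in $|b\rangle$, with $b\in\{0,1\}$. Let $g_j^{(a)}$ denote $g_j$ acting on the register of particle $a$ and on memory $j$. Let $n_j(c)$ count the particles to the right of bond $j$, and define

$$W_b(c)=G_{L-1}\cdots G_1,\qquad G_j=g_j^{(n_j)}\cdots g_j^{(1)}.$$

Suppose particle $a$ hops right across bond $j$, changing $c$ to $c'$. Then $n_j$ rises from $a-1$ to $a$. Every $G_{j'}$ with $j'>j$ acts only on smaller labels and a different memory, so $W_b(c')=g_j^{(a)}W_b(c)$. Hence $\sum_c|c\rangle\langle c|\otimes W_b(c)$ conjugates $H_{\rm XX}$ into the block of $H_0$ with probe value $b$. For any $c,c'$ of equal particle number, that block satisfies

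$$\langle c'|e^{-iH_0t}|c\rangle=u_{c'c}(t)\,\Lambda_b,\qquad \Lambda_b=W_b(c')W_b(c)^\dagger .$$

The initial state is diagonal in $c$. With $(c,c')$ distributed as in Lemma 8 for $r=(1-\eta)/2$, we obtain

$$C(t)=\operatorname{Re}\,\mathbb E_{c,c'}\operatorname{tr}\bigl[\sigma^{\otimes4L}\Lambda_0^\dagger\Lambda_1\bigr]. \tag{8}$$

**Step 2: passing from the stream to the chain.** Let $N'(c)$ count the particles beyond the entrance, so that $N(c)\le N'(c)\le N(c)+M+1$. Let $N_-$ and $N_+$ be the smaller and larger of $N(c)$ and $N(c')$. We use three facts.

1. $W_0(c)$ acts trivially on labels above $N'(c)$.
2. $\Lambda_0$ acts trivially on labels up to $N_-$. Gates with different bonds and different labels commute. The gates on labels up to $N_-$ therefore form a common right factor of $W_0(c)$ and $W_0(c')$.
3. If $A$ is supported on particle registers with labels in $[1,N(c)-M]$, then $W_0(c)AW_0(c)^\dagger=\Phi(A)$. At a delay bond, $g_j^{(a)}$ moves an operator from register $a$ into the memory, and $g_j^{(a+1)}$ moves it into register $a+1$. Each step raises labels by at most one, and at least $N(c)$ particles have crossed each of the $M$ bonds.

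**Step 3: evaluating the overlap.** For a set $S$ of labels, put $A_S=\prod_{a\in S}e^{i\theta X_a}$, and write $[N]=\{1,\dots,N\}$. Then $W_1(c)=A_{[N(c)]}^\dagger W_0(c)A_{[N'(c)]}$, and so

$$\Lambda_1=A_{[N(c')]}^\dagger\,W_0(c')\,\bigl(A_{[N'(c')]}A_{[N'(c)]}^\dagger\bigr)\,W_0(c)^\dagger\,A_{[N(c)]}. \tag{9}$$

Let $\mathcal I$ be the possibly empty set of integers in $(N_-+3M,\,N_+-3M]$. Write $\simeq$ for equality up to $O(M\theta)$ in operator norm. Inserting or deleting $O(M)$ factors $e^{\pm i\theta X_a}$ causes an error of this size.

If $Q_t\ge0$, replace the bracket in Eq. (9) by $A_{\mathcal I}$, which commutes with $W_0(c)$ by fact 1. Fact 2 then gives

$$\Lambda_1\simeq A_{[N_+]}^\dagger A_{[N_-]}\Lambda_0A_{\mathcal I}\simeq A_{\mathcal I+D}^\dagger\Lambda_0A_{\mathcal I}.$$

For $a\in\mathcal I$, the operator $\Gamma_a^\dagger X_a\Gamma_a$ is supported on labels in $[a,a+M]$. Fact 3 for $c'$, fact 1 for $c$, and Eq. (5) give $\Lambda_0^\dagger X_{a+D}\Lambda_0=\Gamma_a^\dagger X_a\Gamma_a$.

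If $Q_t<0$, replace the bracket by $A_{\mathcal I-D}^\dagger$, which commutes with $W_0(c')$. Fact 2 now gives $\Lambda_1\simeq A_{\mathcal I-D}^\dagger\Lambda_0A_{\mathcal I}$. For $a\in\mathcal I$, fact 1 for $c'$ and fact 3 for $c$ give $\Lambda_0^\dagger X_{a-D}\Lambda_0=\Gamma_aX_a\Gamma_a^\dagger$.

In both cases,

$$\Lambda_0^\dagger\Lambda_1\simeq\prod_{a\in\mathcal I}\Gamma_a^{\mp1}e^{-i\theta X_a}\Gamma_a^{\pm1}\ \prod_{a\in\mathcal I}e^{i\theta X_a}. \tag{10}$$

The right side is diagonal in the markers, whose values are uniform. Fix these values. Unmarked positions cancel, and the expectation factorizes over the disjoint marked blocks.

On a marked block, the conjugated $X_a$ equals $|0\rangle\langle1|\otimes E^{\pm1}+\text{h.c.}$ This operator and $X_a$ both have expectation zero, and their product has expectation $\kappa$. Each marked block therefore contributes

$$\zeta=\cos^2\theta+\kappa\sin^2\theta\in[1-2\theta^2,1]\subset(0,1].$$

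Define $f(q)=\mathbb E\,\zeta^{\chi_1+\dots+\chi_q}$. The right side of Eq. (10) has expectation $f(|\mathcal I|)$. The numbers $|\mathcal I|$ and $|Q_t|$ differ by at most $6M$, and $|f(q+1)-f(q)|\le2\theta^2$. Equation (8) becomes

$$C(t)=\mathbb Ef(|Q_t|)+O(\delta). \tag{11}$$

**Step 4: averaging over the current.** Put $\gamma=\lambda\theta^2\le1$. Equations (4) and (6) give $1/\delta\le\gamma\sqrt L\le4/\delta$.

Bernoulli's inequality gives $f(q)\ge1-(1-\kappa)\gamma q$. If $\kappa\ge1-\delta^2$, Lemma 8 then gives $\mathbb Ef(|Q_t|)\ge1-4\delta$. This proves (i).

If $\kappa\le0$, then $\zeta\le\cos^2\theta\le e^{-\theta^2}$. The variables $\chi_a$ in one residue class modulo $\ell w$ are independent. Hölder's inequality over the residue classes, together with $\ell w\theta^2\le1$, gives

$$f(q)\le\bigl[1-\lambda(1-\zeta^{\ell w})\bigr]^{q/(\ell w)}\le e^{-\gamma q/2}.$$

By Lemma 8,

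$$\mathbb Ef(|Q_t|)\le\frac{2(1+4/\gamma)}{\sqrt L\,|\sin(t/L)|}\le\frac{10\delta}{|\sin(t/L)|}.$$

This proves the pointwise bound in (ii). The time average follows from $|C(t)|\le1$ and $T\ge n>\pi L$. ∎

### C. Proof of Theorem 1

Apply Lemma 5 with accuracy $\delta^2$, and build $H_0$ with $\eta=0$. Yes instances satisfy case (i) of Proposition 9, and no instances satisfy case (ii). Here $C(t)=\langle X(t)X_\star\rangle_\infty$, where $X(t)=e^{iH_0t}X_\star e^{-iH_0t}$.

Put $h=z\Omega/(2T)$ and $U_I(t)=e^{iH_0t}e^{-iH(z)t}$. Since $H_0$ commutes with $Z_\star$,

$$i\dot U_I=hX(t)U_I,\qquad Z_\star(z,t)=U_I^\dagger Z_\star U_I .$$

On a yes instance, $\|X(t)-X_\star\|_2^2=2-2C(t)=O(\delta)$. Duhamel's formula gives

$$\|U_I(t)-e^{-ihtX_\star}\|_2=O(\Omega\sqrt\delta).$$

On a no instance, let $\Xi(t)=\int_0^tX(s)\,ds$. For $t\le T$,

$$\|\Xi(t)\|_2^2=\int_0^t\!\!\int_0^tC(s-s')\,ds\,ds'=O\bigl(T^2\delta\log(1/\delta)\bigr).$$

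Integration by parts gives

$$U_I(t)-\mathbb 1=-ih\,\Xi(t)U_I(t)+h^2\int_0^t\Xi(s)X(s)U_I(s)\,ds .$$

Hence $\|U_I(t)-\mathbb 1\|_2=O(\Omega^2\sqrt{\delta\log(1/\delta)})$.

Choose $1/\delta$ to be a sufficiently large polynomial in $\Omega/\varepsilon$. Equation (2) follows in both cases. The size $n$ is polynomial, and $\Omega/(2T)\le1$.

For $\Omega=\pi$, $z=1$, and $t=T=n$, the autocorrelation of $Z_\star$ is within $\varepsilon$ of $(-1)^\xi$. This proves DQC1-hardness. Membership holds because $Z_\star(t)Z_\star$ is a unitary with a polynomial-size Trotter approximation. ∎

### D. Proofs of Theorem 2 and Corollary 3

**Theorem 2(a).** Choose a constant $k$ with $(2/3)^{(k+1)/2}\le\varepsilon/2$. The coefficients $b_P(z,t)=\langle P\,O(z,t)\rangle_\infty$ satisfy $\sum_Pb_P^2\le1$. Discarding weights above $k$ therefore costs at most $\varepsilon/2$ on every locally flat distribution.

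There are $O(n^k)$ remaining coefficients. After Trotterization and Pauli expansion of $O$, each is a combination of polynomially many normalized circuit traces, which the oracle estimates. Each is also Lipschitz in $(z,t)$ with constant $\operatorname{poly}(n,T)$.

Since $m_0$ is fixed, a grid of polynomial size gives tables $\widehat b_P$ with $\sum_{|P|\le k}|\widehat b_P-b_P|\le\varepsilon/2$ everywhere. Output $\widehat F=\sum_{|P|\le k}\widehat b_P\operatorname{tr}(P\rho)$. ∎

**Theorem 2(b).** Use Theorem 1 with a small constant accuracy $\varepsilon'$ and $T=n$. By Eq. (1), $F$ is within $\varepsilon'$ in $L^2(\nu\times\mathcal D_0)$ of

$$F_\xi=\cos(\xi\varphi)\operatorname{tr}(Z_\star\rho)+\sin(\xi\varphi)\operatorname{tr}(Y_\star\rho).$$

The squared distance between the two candidates $F_0$ and $F_1$ is $\frac23\mathbb E_\nu(1-\cos\varphi)$.

- If $\Omega=\pi$ and $\nu$ is concentrated at $(1,T)$, half the distance is $1/\sqrt3$.
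- If $\nu$ is uniform, then $\mathbb E\cos\varphi=\Omega^{-1}\int_0^\Omega x^{-1}\sin x\,dx$. Half the distance tends to $1/\sqrt6$ as $\Omega$ grows.

Choose the constants so that $\varepsilon+\varepsilon'$ is strictly less than half the distance. Clip the model to $[-1,1]$, which cannot increase its error. It is then closer to the correct candidate by a constant margin, and classical sampling identifies $\xi$. ∎

**Corollary 3.** Assume (ii). Polynomial-size circuits then estimate each $b_P(z,t)$ directly from the description of $H(z)$. The proof of Theorem 2(a) applies without a grid and gives (i).

Assume (i). Consider the family whose parameters are the coefficients of all Pauli strings within 22 consecutive qubits. It has $O(n)$ parameters and bounded strength per site. Pad the chains of Theorem 1, with $\Omega=\pi$, by idle qubits so that their lengths and probe positions agree. All trace instances of a given size then become points of one such family, at a common time $T$.

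For every distribution on these finitely many points, some clipped circuit of polynomial size has mean squared error at most $\varepsilon^2$. By the minimax theorem, some distribution on such circuits has expected mean squared error at most $\varepsilon^2$ at every point. By convexity, its mean prediction satisfies the same bound.

There are only exponentially many pairs of an instance and a product state. By Hoeffding's inequality, an average of polynomially many circuits approximates the mean prediction on all these pairs to any fixed accuracy. Use that average as advice in the reduction of Theorem 2(b). Amplifying the reduction and fixing its random bits gives (ii). ∎

### E. Proof of Theorem 4

For the upper bound we use the learner of Chen et al. [22]. It applies to independent, identically distributed single-qubit states whose Bloch second-moment matrix has norm bounded away from one. It predicts a bounded observable after any channel to fixed mean squared error, with polynomial time and samples.

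For $\mathcal D_\eta$ that norm is $(1+2\eta)/3\le2/3$. A quantum computer generates the required data and runs this learner, with small failure probability, at each point of a polynomial grid in $(z,t)$. Lipschitz continuity extends the predictions between grid points.

For hardness, take a BQP circuit with exponentially small error. We first obtain its clean inputs from copies of $\sigma$. For each input bit $x_0$, take an odd number $K$ of helper bits $x_1,\dots,x_K$. Add $x_0$ modulo two to every helper, and then flip $x_0$ if the majority of the helpers is $1$. The new input bit is

$$x_0\oplus\operatorname{MAJ}(x_1\oplus x_0,\dots,x_K\oplus x_0)=\operatorname{MAJ}(x_1,\dots,x_K).$$

It equals $1$ with probability at most $e^{-K\eta^2/2}$. Majority has efficiently constructible formulas of logarithmic depth, so Lemma 6 implements the flip without ancillas. Its phases have no effect on a diagonal state.

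Let $\mathcal C$ be this preparation followed by the BQP circuit, and put $E=-\mathcal C^\dagger Z_{\rm out}\mathcal C$. Then $\kappa=2\Pr[\text{accept}]-1$ is real. For a small constant $\delta$ and $K$ logarithmic in the circuit size, yes instances have $\kappa\ge1-\delta^2$ and no instances have $\kappa\le0$.

Build $H_0$ from $E$, and take $O=X_\star$, $T=n$, and $t$ uniform. By Proposition 9, $\mathbb E_tC(t)$ is as close to $1$ or to $0$ as we wish, according to the answer. Since $H_0$ commutes with $Z_\star$, starting the probe in $|-\rangle$ gives the signal $-C(t)$. Therefore

$$\mathbb E_tC(t)=\frac3{1-\eta}\,\mathbb E\bigl[F\operatorname{tr}(X_\star\rho)\bigr],\qquad \mathbb E\,[\operatorname{tr}(X_\star\rho)]^2=\frac{1-\eta}3 .$$

By Cauchy–Schwarz, replacing $F$ with a clipped model of error $\varepsilon$ changes the first expression by at most $\varepsilon\sqrt{3/(1-\eta)}\le\sqrt6/5<1/2$. Sampling the model thus decides the BQP instance. ∎

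## V. Discussion and Outlook

For static finite-range families with a fixed number of parameters, at any fixed error below $1/\sqrt3$, building a model for unpolarized random product states is computationally equivalent to one-clean-qubit computation. Unless $\mathsf{DQC1}\subseteq\mathsf{BPP}$, the measurement data in Ref. [1] cannot in general be replaced by efficient classical simulation. The same equivalence limits what these models achieve, since a one-clean-qubit machine can build them. A fixed small polarization raises the required power to that of a universal quantum computer.

These are worst-case results. The chains are engineered and spatially inhomogeneous, the probe coupling is inverse-polynomially weak, and the polynomial overhead is large. We do not prove hardness for the Ising or XXZ chains. It remains to determine whether constant-error prediction from random product states stays hard for two-body qubit interactions, and whether it is hard for a single translation-invariant family.
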